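# On the complexity of Douglas–Rachford type splitting with variable proximal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many resolvent evaluations are needed to minimize a sum of smooth strongly convex functions when the proximal parameter may vary. The curvature of each function is assumed to agree, within a factor $\Lambda$, with that of a quadratic form with spectrum in $[1,\kappa]$. A number $\chi\le\kappa$ compares the Yosida approximation of the sum of these forms with the sum of their Yosida approximations. We show that Douglas–Rachford steps, combined with averaging of earlier iterates, have complexity polylogarithmic in $\kappa$ whenever $\chi$ and $\Lambda$ are bounded. For two quadratic functions and $\chi$ above an absolute constant, we prove that the optimal worst-case complexity of deterministic methods is $(2\log\kappa/\log\chi)^{\Theta(\log\chi)}\log(1/\epsilon)$. As an application, polylogarithmically many sweeps of line solves suffice for uniformly elliptic Dirichlet heat conduction problems without mixed derivatives, in any dimension, on grid regions with thick complement. The conductivities may be discontinuous and nonlinear.

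**Keywords** Douglas–Rachford splitting · Alternating direction methods · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65F10 · 65N22

## 1 Introduction

The subject of this paper is the equation

$$0=A_1(x)+\dots+A_m(x),\tag{1.1}$$

where $A_i=\nabla f_i$ for differentiable convex functions $f_i$ on $\Re^n$. Write $\|y\|_C^2=y^TCy$. We assume that there are symmetric matrices $I\preceq D_i\preceq\kappa I$ and a number $\Lambda\ge1$ such that

$$\tfrac12\|y\|_{D_i}^2\le f_i(x+y)-f_i(x)-y^TA_i(x)\le\tfrac\Lambda2\|y\|_{D_i}^2,\qquad\forall\,x,y\in\Re^n.\tag{1.2}$$

For quadratic functions one may take the Hessians and $\Lambda=1$. The matrices $D_i$ are used only in the analysis. We put $L=D_1+\dots+D_m$ and denote the solution of (1.1) by $x^*$.

A splitting method solves (1.1) through the resolvents $J_{A_i}^\lambda=(I+\lambda A_i)^{-1}$. The standard example is the Douglas–Rachford method [5,12], whose behavior for a fixed $\lambda$ is well understood. For arbitrary maximal monotone operators, He and Yuan [9] bounded its residual after $k$ steps by $O(1/\sqrt k)$, and Kim [11] obtained $O(1/k)$ for an accelerated variant. Under (1.2), a suitable fixed $\lambda$ halves the error in $O(\sqrt{\Lambda\kappa})$ steps; see [6], and [4] for a recent refinement. In terms of $\kappa$ alone, no method based on resolvents improves on the square root [22].

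It has been known since [5,15] that varying $\lambda$ can do far better. For two commuting matrices, a geometric cycle of $O(\log\kappa)$ parameters halves the error. For heat conduction problems, however, commutativity essentially requires a rectangular region [2], although fast convergence was observed more widely [3]. Convergence theorems without commutativity were given in [1,16], and Widlund [20,21] obtained rapid convergence for a class of problems with smooth coefficients. One can also precondition with a commuting model problem, provided that such a model exists and is known [7]. For monotone operators, convergence with varying parameters is proved in [8,13] under summability conditions on the changes. These results leave open how much can be gained from varying $\lambda$ when neither commutativity nor smoothness of coefficients is available.

We answer this question in terms of one number. For a positive definite matrix $C$, let $C^{(\lambda)}=(C^{-1}+\lambda I)^{-1}$ be its Yosida approximation. Let $\chi\ge1$ satisfy

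$$L^{(\lambda/m)}\preceq\chi\,\big(D_1^{(\lambda)}+\dots+D_m^{(\lambda)}\big),\qquad\forall\,\lambda>0.\tag{1.3}$$

In interpolation theory this property is called $K$-closedness [17]. Informally, a vector that is close to a low-energy vector of each $D_i$ must be close to a vector that has low energy for all of them. The choice $\chi=\kappa$ is always admissible, because the left side of (1.3) is at most $m\kappa(1+\lambda\kappa)^{-1}I$ and the sum on the right is at least $m(1+\lambda)^{-1}I$. If the $D_i$ commute, simultaneous diagonalization shows that $\chi=m$ is admissible.

Our results are the following.

- Given $\kappa,\chi,\Lambda$, a scheme built from Douglas–Rachford steps and convex combinations solves (1.1) to relative accuracy $\epsilon$. For fixed $\chi$ and $\Lambda$ it takes $O((\log\kappa)^{p}\log(1/\epsilon))$ steps, where $p=O(\log(2\Lambda\chi))$ (Theorem 3.1).
- For two quadratic functions and $7^8\le\chi\le\kappa$, the least worst-case number of resolvent or gradient evaluations over all deterministic methods is
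$$\Big(\frac{2\log\kappa}{\log\chi}\Big)^{\Theta(\log\chi)}\log\frac1\epsilon\tag{1.4}$$
(Theorems 3.1 and 3.2). Thus the logarithmic bound of the commutative theory does not extend to all problems with bounded $\chi$, and neither does any fixed power of $\log\kappa$.
- For Dirichlet heat conduction problems, $\chi$ is bounded independently of the mesh on every region with thick complement. This includes convex regions and Lipschitz domains in any dimension, and all planar regions without holes (Theorem 4.1).

The scheme is more than a parameter schedule for the plain iteration, since it also averages earlier primal and dual iterates. Its constants are large, and we make no claim about its practical efficiency. The lower bound concerns the worst case over the class defined by $\kappa$ and $\chi$, and not each individual problem.

## 2 Preliminaries

We first write (1.1) with two operators, as in Spingarn's method [19]. Let $X=(\Re^n)^m$, and set
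$$F(v)=\sum_if_i(v_i),\qquad A=\nabla F,\qquad D=\operatorname{diag}(D_1,\dots,D_m).$$
Let $V=\{(x,\dots,x):x\in\Re^n\}$, let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. Then (1.1) reads $0\in A(u)+B(u)$, where $B$ is the normal cone of $V$. If $v=v'-v''$ and $a=A(v')-A(v'')$, then (1.2) gives the usual strong monotonicity and cocoercivity inequalities

$$\|v\|_D^2\le a^Tv,\qquad\|a\|_{D^{-1}}^2\le\Lambda\,a^Tv.\tag{2.1}$$

A *state* is a pair $w=(u,b)\in V\times V^\perp$. Its components are also denoted by $w_u$ and $w_b$. For an interval $\mathcal I=[\alpha,\beta]$ with $0<\alpha\le\beta$, let $v$ minimize
$$F(v)+b^Tv+\frac1{2\beta}\|Pv-u\|^2+\frac1{2\alpha}\|Qv\|^2,$$
and define $T_{\mathcal I}(w)=(Pv,\;b+Qv/\alpha)$. This is a step of the type used in the proximal method of multipliers [18]. Put $E_{\mathcal I}(u,b)=(u/\beta,\alpha b)$. By the optimality condition, $w^+=T_{\mathcal I}(w)$ holds if and only if some $v\in X$ satisfies

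$$w^+=(Pv,-QA(v)),\qquad E_{\mathcal I}(w-w^+)=(PA(v),-Qv).\tag{2.2}$$

In particular, the state $w^*=(u^*,-A(u^*))$ with $u^*=(x^*,\dots,x^*)$ is fixed by every $T_{\mathcal I}$.

For $\mathcal I=[\lambda,\lambda]$ we write $T_\lambda$ and $E_\lambda$. In this case $v=J_A^\lambda(u-\lambda b)$, and in the variable $z=u+\lambda b$ the map $T_\lambda$ becomes
$$z^+=J_A^\lambda(2J_B^\lambda-I)z+(I-J_B^\lambda)z.$$
So $T_\lambda$ is one Douglas–Rachford step, and it costs one resolvent of each $A_i$. Our plan is to approximate $T_{\mathcal I}$ for a long interval by bisecting $\mathcal I$ recursively on the logarithmic scale.

Errors will be measured in norms that depend on the parameter. Define

$$p_\lambda(u)^2=\min_{y\in X}\big\{\|y\|_D^2+\lambda^{-1}\|u-y\|^2\big\},\qquad q_\lambda(b)^2=\min_{y\in X}\big\{\|y\|_{D^{-1}}^2+\lambda\|b-y\|^2\big\}.\tag{2.3}$$

These are the quadratic forms of $D^{(\lambda)}$ and $(D+\lambda^{-1}I)^{-1}$. The first decreases with $\lambda$ and the second increases. Condition (1.3) says exactly that

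$$\min_{y\in V}\big\{\|y\|_D^2+\lambda^{-1}\|u-y\|^2\big\}\le\chi\,p_\lambda(u)^2,\qquad\forall\,u\in V,\ \lambda>0.\tag{2.4}$$

For a state $w=(u,b)$ we set
$$[w]_\lambda^2=p_\lambda(u)^2+q_\lambda(b)^2,\qquad|w|_{\mathcal I}^2=w^TE_{\mathcal I}w,\qquad\|w\|_{\mathcal I,\lambda}^2=[w]_\lambda^2+|w|_{\mathcal I}^2.$$
The following constants are fixed throughout:

$$K=2\Lambda(1+\sqrt\chi)^2,\qquad\tau=\frac1{24K^4},\qquad\eta=\frac1{48K^5},\qquad\ell=\Big\lceil\frac4\tau\ln(96K^9)\Big\rceil.\tag{2.5}$$

Note that $K\ge8\Lambda\ge8$ and $2\ell+3\le K^9$.

The first lemma is the only place where the upper bound uses (1.3). Its proof is the standard duality argument for $K$-closed subspaces, cf. [17].

**Lemma 2.1** *For every state $w=(u,b)$, all $v,a\in X$ and all $\lambda>0$,*
$$|a^Tu-v^Tb|\le(1+\sqrt\chi)\,[w]_\lambda\Big(\|a\|_{D^{-1}}^2+\lambda\|Pa\|^2+\|v\|_D^2+\lambda^{-1}\|Qv\|^2\Big)^{1/2}.$$

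*Proof* Let $y\in V$ attain the minimum in (2.4). Since $a^Tu=a^Ty+(Pa)^T(u-y)$, we have
$$|a^Tu|\le\sqrt\chi\,p_\lambda(u)\big(\|a\|_{D^{-1}}^2+\lambda\|Pa\|^2\big)^{1/2}.$$
Next let $R^2=\|v\|_D^2+\lambda^{-1}\|Qv\|^2$. By (2.3), $p_\lambda(Pv)\le R$. Hence some $y'\in V$ satisfies $\|y'\|_D^2+\lambda^{-1}\|Pv-y'\|^2\le\chi R^2$. As $v-y'=Qv+(Pv-y')$, the triangle inequality gives
$$\|v-y'\|_D^2+\lambda^{-1}\|v-y'\|^2\le(1+\sqrt\chi)^2R^2.$$
Because $b\perp V$, it follows that $|v^Tb|=|(v-y')^Tb|\le(1+\sqrt\chi)\,q_\lambda(b)R$. Adding the two bounds and applying the Cauchy–Schwarz inequality proves the claim. □

For $T_\lambda$, assertion (a) below is the firm nonexpansiveness of the residual on which [9] is based. The other assertions use the term $a^Tv$, which that inequality discards.

**Lemma 2.2** *For states $w',w''$, let $d=w'-w''$, $d^+=T_{\mathcal I}(w')-T_{\mathcal I}(w'')$ and $e=d-d^+$. Then $d^TE_{\mathcal I}e\ge0$. Denote its square root by $N$. For all $\lambda,\nu\in\mathcal I$:*

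(a) *$|e|_{\mathcal I}\le N\le|d|_{\mathcal I}$ and $|d^+|_{\mathcal I}\le|d|_{\mathcal I}$;*

(b) *$[d^+]_\nu^2+|e|_{\mathcal I}^2\le2\Lambda N^2$;*

(c) *$|w^TE_{\mathcal I}e|\le\sqrt K\,[w]_\lambda N$ for every state $w$, and hence $N\le\sqrt K\,[d]_\lambda$;*

(d) *if $\mathcal I=[\lambda,\lambda]$, then $[d]_\lambda^2\le2\Lambda N^2$.*

*Proof* Subtracting two instances of (2.2) gives $d^+=(Pv,-Qa)$ and $E_{\mathcal I}e=(Pa,-Qv)$, where $v,a$ satisfy (2.1). Therefore
$$|e|_{\mathcal I}^2=\beta\|Pa\|^2+\alpha^{-1}\|Qv\|^2,\qquad N^2=a^Tv+|e|_{\mathcal I}^2.$$
Together with $N^2\le|d|_{\mathcal I}|e|_{\mathcal I}$ and $|d^+|_{\mathcal I}^2=|d|_{\mathcal I}^2-2N^2+|e|_{\mathcal I}^2$, this yields (a). By (2.1),

$$\|v\|_D^2+\|a\|_{D^{-1}}^2+2|e|_{\mathcal I}^2\le2\Lambda N^2.\tag{2.6}$$

Taking $y=v$ and $y=-a$ in the two minima (2.3), we get $[d^+]_\nu^2\le\|v\|_D^2+\|a\|_{D^{-1}}^2+|e|_{\mathcal I}^2$. This proves (b). Since $w^TE_{\mathcal I}e=a^Tw_u-v^Tw_b$, assertion (c) follows from Lemma 2.1 and (2.6). In case (d),
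$$d=\big(v+\lambda Pa-Qv,\ -a+Pa-\lambda^{-1}Qv\big),$$
and the same choices of $y$ bound $[d]_\lambda^2$ by the left side of (2.6). □

In the next two lemmas we fix an interval $\mathcal I=[\alpha,\beta]$ and a state $c$, and we write $\bar w=T_{\mathcal I}(c)$ for the state to be computed. For a subinterval $\mathcal I'\subset\mathcal I$ and a current guess $w$, define

$$c_{\mathcal I'}(w)=w+E_{\mathcal I'}^{-1}E_{\mathcal I}(c-w).\tag{2.7}$$

Since $E_{\mathcal I}\preceq E_{\mathcal I'}$, each of the two components of (2.7) is a convex combination of the corresponding components of $w$ and $c$.

**Lemma 2.3** *We have $T_{\mathcal I'}(c_{\mathcal I'}(\bar w))=\bar w$. Moreover, $y=T_{\mathcal I'}(c_{\mathcal I'}(w))$ satisfies*
$$\max\big\{\|y-w\|_{\mathcal I',\lambda},\ \|y-\bar w\|_{\mathcal I,\nu}\big\}\le(1+K/2)\,\|w-\bar w\|_{\mathcal I,\lambda},\qquad\forall\,\lambda,\nu\in\mathcal I'.$$

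*Proof* The first assertion follows from (2.2), because $E_{\mathcal I'}(c_{\mathcal I'}(\bar w)-\bar w)=E_{\mathcal I}(c-\bar w)$. Put
$$r=w-\bar w,\qquad d=c_{\mathcal I'}(w)-c_{\mathcal I'}(\bar w)=(I-E_{\mathcal I'}^{-1}E_{\mathcal I})r,\qquad d^+=y-\bar w.$$
Comparing components, we see that $[d]_\lambda\le[r]_\lambda$, $|d|_{\mathcal I}\le|r|_{\mathcal I}$ and $|r-d|_{\mathcal I'}\le|r|_{\mathcal I}$. Lemma 2.2(b),(c) for $\mathcal I'$ gives
$$[d^+]_\nu^2+|d^+-d|_{\mathcal I'}^2\le2\Lambda K[d]_\lambda^2\le\tfrac14K^2[r]_\lambda^2.$$
With $\nu=\lambda$, the triangle inequality now yields
$$\|d^+-r\|_{\mathcal I',\lambda}\le\tfrac K2[r]_\lambda+\big([r]_\lambda^2+|r-d|_{\mathcal I'}^2\big)^{1/2}.$$
Since $|\cdot|_{\mathcal I}\le|\cdot|_{\mathcal I'}$, it also yields $\|d^+\|_{\mathcal I,\nu}\le\frac K2[r]_\lambda+|d|_{\mathcal I}$. Both bounds follow. □

Lemma 2.3 transfers an error bound from $\lambda$ to $\nu$ at a cost that does not depend on $\nu/\lambda$. To reduce the error, we let the two halves of $\mathcal I$ act as the players of a well-conditioned zero-sum game. Let
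$$\mu=\sqrt{\alpha\beta},\qquad s=\sqrt{\alpha/\beta},\qquad\mathcal I_-=[\alpha,\mu],\qquad\mathcal I_+=[\mu,\beta],$$
and define

$$Y(w)=\Big(T_{\mathcal I_+}(c_{\mathcal I_+}(w))_u,\ \ T_{\mathcal I_-}(c_{\mathcal I_-}(w))_b\Big).\tag{2.8}$$

The use of the duality gap in the next proof comes from the theory of best response dynamics [10].

**Lemma 2.4** *Assume $s\le1/2$. Let $w^{j+1}=(1-\tau)w^j+\tau y^j$ for $0\le j<\ell$, where $\|y^j-Y(w^j)\|_{\mathcal I,\mu}\le\tau\|w^j-\bar w\|_{\mathcal I,\mu}$. Then*
$$\|w^\ell-\bar w\|_{\mathcal I,\mu}\le\sqrt2\,K^2\exp(-\tau\ell/4)\,\|w^0-\bar w\|_{\mathcal I,\mu}.$$

*Proof* Consider
$$\Psi(u,b)=\min_{v\in X}\Big\{F(v)+b^Tv+\frac1{2\mu}\|v-u\|^2\Big\}.$$
This function is differentiable on $V\times V^\perp$, with $(\nabla_u\Psi,-\nabla_b\Psi)(w)=E_\mu(w-T_\mu(w))$. Write $\hat w=(1-s)w+sc$, which equals $c_{[\mu,\mu]}(w)$, and set
$$G(u,b)=\Psi(\hat w)+\frac{1-s}2\Big(\beta^{-1}\|u-c_u\|^2-\alpha\|b-c_b\|^2\Big).$$
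Since $E_{\mathcal I}=sE_\mu$, we have

$$(\nabla_uG,-\nabla_bG)(w)=(1-s)\big[E_\mu(\hat w-T_\mu(\hat w))+E_{\mathcal I}(w-c)\big]=(1-s)E_\mu(w-T_\mu(\hat w)).\tag{2.9}$$

In the rest of the proof, states are measured in $\|\cdot\|_{\mathcal I,\mu}$ and gradients in its dual norm. Apply Lemma 2.2 for $T_\mu$ to the middle expression in (2.9). By (d), this field is strongly monotone with modulus at least $(1-s)^2/(2\Lambda)\ge1/K$. By (c), it is $K$-Lipschitz. So $G$ is $1/K$-strongly convex in $u$ and $1/K$-strongly concave in $b$. By Lemma 2.3 and (2.9), its saddle point is $\bar w$.

We claim that $Y(w)$ is the pair of best responses to $w=(u,b)$. Let $u'$ minimize $G(\cdot,b)$, and let $v$ be the vector in (2.2) for $T_\mu(\hat u',\hat b)$. By (2.9), $u'=Pv$. Hence
$$PA(v)=(\hat u'-u')/\mu=(c_u-u')/\beta,\qquad-QA(v)=\hat b+Qv/\mu.$$
By (2.2), $u'$ is the first component of $T_{\mathcal I_+}(c_u,\hat b)$, and $(c_u,\hat b)=c_{\mathcal I_+}(w)$. Similarly, if $b'$ maximizes $G(u,\cdot)$, the corresponding $v$ satisfies
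$$b'=-QA(v),\qquad Qv=\mu(b'-\hat b')=\alpha(b'-c_b),\qquad PA(v)=(\hat u-Pv)/\mu.$$
So $b'$ is the second component of $T_{\mathcal I_-}(\hat u,c_b)$, and $(\hat u,c_b)=c_{\mathcal I_-}(w)$. This proves that $Y(w)=(u',b')$.

Now let $\Gamma(w)=G(u,b')-G(u',b)$ be the duality gap, and let $r=\|w-\bar w\|_{\mathcal I,\mu}$. The best responses are $K^2$-Lipschitz. Therefore $\nabla\Gamma(w)=(\nabla_uG(u,b'),-\nabla_bG(u',b))$ is $2K^3$-Lipschitz. Both $\Gamma$ and $\nabla\Gamma$ vanish at $\bar w$. These facts, with strong convexity and concavity, give

$$\frac1{2K}\max\big\{r^2,\ \|Y(w)-w\|_{\mathcal I,\mu}^2\big\}\le\Gamma(w)\le K^3r^2.\tag{2.10}$$

Convexity and concavity also give
$$\nabla\Gamma(w)^T(Y(w)-w)\le\big[G(u',b')-G(u,b')\big]+\big[G(u',b)-G(u',b')\big]=-\Gamma(w).$$
Suppose that $\|y-Y(w)\|_{\mathcal I,\mu}\le\tau r$. Then $\|y-w\|_{\mathcal I,\mu}^2\le8K\Gamma(w)$ by (2.10), and so
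$$\Gamma(w+\tau(y-w))\le(1-\tau)\Gamma(w)+2\tau^2K^3r^2+8\tau^2K^4\Gamma(w)\le(1-\tau+12\tau^2K^4)\Gamma(w).$$
The last factor equals $1-\tau/2$. Iterating $\ell$ times and using (2.10) proves the lemma. □

The last lemma is needed for the lower bound. It constructs a quadratic form that is far from the Euclidean one, although both admit the same extension operators with bounds independent of the dimension.

Fix $g\ge2$ and an integer $k\ge1$, and put $\gamma^2=g^2+\frac14$. Write the coordinates of $\xi\in\Re^{2^k}$, from left to right, on the leaves of a complete binary tree of height $k$. Give each internal node the value

$$g\cdot(\text{value of its left child})+\tfrac12\cdot(\text{value of its right child}).\tag{2.11}$$

Let $H(\xi)$ be the sum of the squares of the values of all nodes, and let $\mathbf e_j$ denote the $j$th coordinate vector.

**Lemma 2.5** *The largest eigenvalue $\sigma$ of the form $H$ satisfies $\gamma^{2k}\le\sigma\le2\gamma^{2k}$. For each $1\le j\le2^k$ there is a linear map $\Pi_j$ on $\Re^{2^k}$ such that $\Pi_j\xi$ depends only on $\xi_1,\dots,\xi_j$, agrees with $\xi$ in these coordinates, and satisfies*

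$$\|\Pi_j\xi\|^2\le81g^4\|\xi\|^2,\qquad H(\Pi_j\xi)\le81g^4H(\xi),\qquad H(\Pi_j\mathbf e_j)\le81g^4.\tag{2.12}$$

*Proof* By the Cauchy–Schwarz inequality, the absolute value at a node of height $h$ is at most $\gamma^h$ times the Euclidean norm of its leaves. Summing over the nodes gives $\sigma\le\sum_{h\le k}\gamma^{2h}\le2\gamma^{2k}$.

To *fill* a subtree of height $h$ with the value $y$, assign $y$ to its root, assign $gy/\gamma^2$ and $y/(2\gamma^2)$ to the left and right children, and continue in the same way. This respects (2.11). The squares at depth $i$ sum to $\gamma^{-2i}y^2$. Thus the subtree contributes at most $2y^2$ to $H$, and its leaves have squared norm $\gamma^{-2h}y^2$. Filling the whole tree shows that $\sigma\ge\gamma^{2k}$.

Let $\pi_0,\dots,\pi_k$ be the path from leaf $j$ to the root, and let $\pi_h'$ be the sibling of $\pi_h$ for $h<k$. The leaves before $j$ are those below the left siblings, and the leaves after $j$ are those below the right siblings. Keep $\xi_1,\dots,\xi_j$ and move up the path. Whenever $\pi_h'$ is a right sibling, fill its subtree with $-2g$ times the value at $\pi_h$, so that the value at $\pi_{h+1}$ is zero. This defines $\Pi_j\xi$.

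Let $y_h$ be the absolute value at $\pi_h$ for $\Pi_j\xi$. Let $z_h$ be the absolute value at $\pi_h'$ if it is a left sibling, and let $z_h=0$ otherwise. Then

$$y_{h+1}\le\tfrac12y_h+gz_h,\tag{2.13}$$

whence $\|y\|\le2(y_0+g\|z\|)$. Let $H'$ be the contribution to $H(\xi)$ of leaf $j$ and of the subtrees of the left siblings. We obtain $\|y\|^2\le8g^2H'$ and
$$H(\Pi_j\xi)\le H'+(1+8g^2)\|y\|^2\le81g^4H'.$$
Since $H'\le H(\xi)$, and $H'=1$ for $\xi=\mathbf e_j$, the last two bounds in (2.12) follow.

Finally, put $\tilde y_h=\gamma^{-h}y_h$ and $\tilde z_h=\gamma^{-h}z_h$. Then $\tilde y_0^2+\|\tilde z\|^2\le\|\xi\|^2$, and (2.13) gives $\tilde y_{h+1}\le\frac12\tilde y_h+\tilde z_h$. Hence $\|\tilde y\|^2\le8\|\xi\|^2$ and
$$\|\Pi_j\xi\|^2\le\|\xi\|^2+4g^2\|\tilde y\|^2\le33g^2\|\xi\|^2.\qquad\square$$

## 3 Main results

We begin with the scheme. The procedure below approximates $T_{\mathcal I}(c)$ from a guess $w$. Its last argument $\lambda\in\mathcal I$ indicates the norm in which the error of the guess is controlled. The quantities $\mu$, $s$, $\mathcal I_\pm$ and $c_{\mathcal I_\pm}$ are those of Sect. 2.

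**Procedure** $\operatorname{Solve}(\mathcal I,c,w,\lambda)$, where $\mathcal I=[\alpha,\beta]$.

If $\beta/\alpha\le K^2$, repeat $w\leftarrow T_\mu((1-s)w+sc)$ a total of $\ell$ times and return $w$. Otherwise write
$$S_\pm(w,\nu)=\operatorname{Solve}(\mathcal I_\pm,\,c_{\mathcal I_\pm}(w),\,w,\,\nu)$$
and proceed as follows.

1. Choose a sign with $\lambda\in\mathcal I_\pm$, and set $w\leftarrow S_\pm(w,\lambda)$.
2. Repeat $\ell$ times: $w\leftarrow(1-\tau)w+\tau\big(S_+(w,\mu)_u,\ S_-(w,\mu)_b\big)$.
3. Return $\big(S_-(w,\mu)_u,\ S_+(w,\mu)_b\big)$.

The two halves exchange their roles between Steps 2 and 3. Given $x^0\in\Re^n$, let $u^0=(x^0,\dots,x^0)$ and $w^0=(u^0,-QA(u^0))$. The outer iteration is

$$w^{j+1}=\operatorname{Solve}(\mathcal I_0,w^j,w^j,1),\qquad\mathcal I_0=[K^{-3}\kappa^{-1},\,K^3].\tag{3.1}$$

Let $x^j$ be the common block of $w^j_u$. After the initial evaluation of $A$, the scheme uses only Douglas–Rachford steps and convex combinations, which are formed separately in the two components of the state.

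**Theorem 3.1** *Assume (1.2) and (1.3), let $K=2\Lambda(1+\sqrt\chi)^2$, and let $0<\epsilon\le1/2$. The scheme (3.1) produces a point $x$ with*

$$\|x-x^*\|_L\le\epsilon\,\|x^0-x^*\|_L\tag{3.2}$$

*after at most*

$$\Big(2+\frac{\log\kappa}{\log K}\Big)^{37\log_2K}\log_2\frac1\epsilon\tag{3.3}$$

*Douglas–Rachford steps.*

*Proof* We first show, by induction on the depth of the recursion, that with $\bar w=T_{\mathcal I}(c)$,

$$\|\operatorname{Solve}(\mathcal I,c,w,\lambda)-\bar w\|_{\mathcal I,\nu}\le\eta\,\|w-\bar w\|_{\mathcal I,\lambda},\qquad\forall\,\lambda,\nu\in\mathcal I.\tag{3.4}$$

Suppose that $\beta/\alpha\le K^2$. By Lemma 2.3, the repeated map fixes $\bar w$. Since $E_{\mathcal I}=sE_\mu$, Lemma 2.2(a) shows that it contracts $|\cdot|_{\mathcal I}$ by the factor $1-s\le1-1/K$. Taking $y=0$ in (2.3) gives $[\,\cdot\,]_\nu\le K|\cdot|_{\mathcal I}$. So (3.4) holds, because $2K\exp(-\ell/K)\le\eta$.

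Suppose next that $\beta/\alpha>K^2$, so that $s\le1/2$, and that (3.4) holds for $\mathcal I_\pm$. Let $y_\pm=T_{\mathcal I_\pm}(c_{\mathcal I_\pm}(w))$. We use the induction hypothesis, Lemma 2.3 and $|\cdot|_{\mathcal I}\le|\cdot|_{\mathcal I_\pm}$. For every state $w$ and all $\lambda,\nu\in\mathcal I_\pm$, they give

$$\|S_\pm(w,\lambda)-y_\pm\|_{\mathcal I,\nu}\le\eta(1+K/2)\|w-\bar w\|_{\mathcal I,\lambda},\tag{3.5}$$

$$\|S_\pm(w,\lambda)-\bar w\|_{\mathcal I,\nu}\le(1+\eta)(1+K/2)\|w-\bar w\|_{\mathcal I,\lambda}\le K\|w-\bar w\|_{\mathcal I,\lambda}.\tag{3.6}$$

Let $r$ be the initial error in $\|\cdot\|_{\mathcal I,\lambda}$. By (3.6), the error after Step 1 is at most $Kr$ in $\|\cdot\|_{\mathcal I,\mu}$. By (3.5) and $\sqrt2\,\eta K\le\tau$, Step 2 satisfies the hypothesis of Lemma 2.4. It therefore ends with an error
$$r'\le\sqrt2K^3\exp(-\tau\ell/4)\,r$$
in the same norm. In Step 3, apply (3.6) to $S_-$ with $\nu=\alpha$ and to $S_+$ with $\nu=\beta$. For every $\nu\in\mathcal I$ we have $p_\nu\le p_\alpha$ and $q_\nu\le q_\beta$. Hence the error of the returned state in $\|\cdot\|_{\mathcal I,\nu}$ is at most
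$$\sqrt2Kr'\le2K^4\exp(-\tau\ell/4)\,r\le\eta r.$$
This proves (3.4).

We turn to the outer iteration. Let $\|w\|_*^2=\|w_u\|_D^2+\|w_b\|_{D^{-1}}^2$, and write $\mathcal I_0=[\alpha,\beta]$. From $I\preceq D\preceq\kappa I$ we get
$$|w|_{\mathcal I_0}^2\le K^{-3}\|w\|_*^2,\qquad\|w\|_{\mathcal I_0,1}^2\le2\|w\|_*^2,\qquad\|w\|_*^2\le2\big([w]_\alpha^2+[w]_\beta^2\big).$$
Let $\bar w=T_{\mathcal I_0}(w^j)$. Lemma 2.2(a),(b) gives
$$\|\bar w-w^*\|_*^2\le8\Lambda|w^j-w^*|_{\mathcal I_0}^2\le K^{-2}\|w^j-w^*\|_*^2,$$
and (3.4) gives $\|w^{j+1}-\bar w\|_*\le2\sqrt2\,\eta\|w^j-\bar w\|_*$. Consequently,
$$\|w^{j+1}-w^*\|_*\le\tfrac12\|w^j-w^*\|_*.$$
By (2.1),
$$\|w_b^0-w_b^*\|_{D^{-1}}\le\|A(u^0)-A(u^*)\|\le\Lambda\sqrt\kappa\,\|x^0-x^*\|_L.$$
Thus (3.2) holds after $\lceil\log_2(2\Lambda\sqrt\kappa/\epsilon)\rceil$ outer iterations.

It remains to count the steps. Put $\rho=2+\log\kappa/\log K$. Each level of the recursion halves $\log(\beta/\alpha)$, so the depth is
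$$h=\Big\lceil\log_2\Big(3+\frac{\log\kappa}{2\log K}\Big)\Big\rceil,$$
and $h+1\le4\log_2\rho$. Each nonterminal call makes $2\ell+3$ further calls. One outer iteration therefore uses at most
$$\ell(2\ell+3)^h\le K^{9(h+1)}\le\rho^{36\log_2K}$$
steps. The number of outer iterations is at most $(1+\rho\log_2K)\log_2(1/\epsilon)\le\rho^{\log_2K}\log_2(1/\epsilon)$. This gives (3.3). □

The exponent in (3.3) grows with $\chi$, and we now show that this cannot be avoided. A *query* consists of an index $i$, a point $x$ and a parameter $\lambda>0$. Its answer is the pair $J_{A_i}^\lambda(x)$, $A_i(x)$. A deterministic method may choose its queries and its output as arbitrary functions of $n,\kappa,\chi,\epsilon$ and the previous answers. This covers adaptive parameters, relaxation, momentum and Krylov acceleration.

**Theorem 3.2** *Let $7^8\le\chi\le\kappa$ and $0<\epsilon\le1/2$. Consider the problems (1.1), in all dimensions, with $m=2$ and quadratic $f_i$ whose Hessians satisfy $I\preceq D_i\preceq\kappa I$ and (1.3). If a deterministic method achieves (3.2) with $x^0=0$ on all of them using at most $N$ queries, then*

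$$N\ge\frac14\Big(\frac{2\log\kappa}{\log\chi}\Big)^{(\log_2\chi)/24}\ln\frac1\epsilon.\tag{3.7}$$

*Proof* We split a chain into its odd and even links, as in [22], and rotate it adversarially, as in [14]. The new ingredient is Lemma 2.5, which allows very stiff links while $\chi$ stays bounded.

*The instance.* Put
$$r=\frac{\log\kappa}{\log\chi},\qquad g=\frac{\chi^{1/4}}7,\qquad k=1+\lfloor\log_4r\rfloor.$$
Take $H$ and $\sigma$ from Lemma 2.5, and let $t=1+2\sigma$. For a large integer $M$, let $\mathcal Y$ consist of the vectors $x=(x_1,\dots,x_M)$ with blocks $x_l\in\Re^{2^k}$. Let $\|x\|$ be the ordinary Euclidean norm, and define
$$\Phi_1(x)=\|x\|^2+\sum_{l<M,\ l\text{ odd}}H(x_{l+1}-x_l),\qquad\Phi_2(x)=\|x\|^2+\sum_{l<M,\ l\text{ even}}H(x_{l+1}-x_l).$$
We equip $\mathcal Y$ with the inner product whose norm is
$$\|x\|_{\mathcal Y}^2=\sum_{l,j}t^{1-j}x_{l,j}^2.$$
Gradients and resolvents are taken in this inner product. Let $D_i$ be the self-adjoint operator representing $\Phi_i$. Since $\|x\|^2\le\Phi_i(x)\le t\|x\|^2$, its spectrum lies in $[1,t^{2^k}]$. Moreover $t\le5\gamma^{2k}\le\chi^{k/2}$, so
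$$t^{2^k}\le\chi^{k2^{k-1}}\le\chi^{4^{k-1}}\le\kappa.$$

*Verification of (1.3).* Fix $\lambda>0$. Put $\omega_j=t^{1-j}/\lambda$ and $\|x\|_\omega^2=\lambda^{-1}\|x\|_{\mathcal Y}^2$. Let $j$ be the last index with $\omega_j\ge1$. The earlier weights are then at least $t$, and the later ones are less than $1$. Given $x\in\mathcal Y$, let $x'=\Pi_jx$, where $\Pi_j$ acts on each block. If there is no such index, put $j=0$ and $x'=0$.

Take $i\in\{1,2\}$ and any $v\in\mathcal Y$, and let $R=\Phi_i(v)+\|x-v\|_\omega^2$. For $j\ge1$, let $z'$ and $z''$ be the parts of $x-v$ in the coordinates before $j$ and in coordinate $j$ of the blocks, respectively. Then $x'=\Pi_jv+\Pi_jz'+\Pi_jz''$, and (2.12) gives
$$\Phi_i(\Pi_jv)\le81g^4\Phi_i(v),\qquad\Phi_i(\Pi_jz')\le81g^4t\|z'\|^2\le81g^4\|z'\|_\omega^2,$$
$$\Phi_i(\Pi_jz'')\le\big(\|\Pi_j\mathbf e_j\|^2+2H(\Pi_j\mathbf e_j)\big)\|z''\|^2\le243g^4\|z''\|_\omega^2.$$
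By the triangle and Cauchy–Schwarz inequalities, $\Phi_i(x')\le405g^4R$. This is trivially true for $j=0$ as well. The vector $x-x'$ is supported in the coordinates after $j$, where the weights are less than $1$. Hence
$$\|x-x'\|_\omega^2\le3\big(\|x-v\|_\omega^2+\|v\|^2+\|x'\|^2\big)\le1218g^4R.$$
Thus $\Phi_i(x')+\|x-x'\|_\omega^2\le1623g^4R\le\chi R$. The point $x'$ depends on neither $i$ nor $v$. Minimizing over $v$ and summing over $i$ proves (2.4), and hence (1.3).

*The solution.* Let $\psi$ be a unit eigenvector of $H$ for $\sigma$, and set
$$f_1(x)=\tfrac12\Phi_1(x)-\psi^Tx_1,\qquad f_2(x)=\tfrac12\Phi_2(x).$$
The minimizer of $f_1+f_2$ has blocks $x_l^*=\zeta_l\psi$, where
$$2\zeta_l+\sigma(2\zeta_l-\zeta_{l-1}-\zeta_{l+1})=0\quad(2\le l\le M),\qquad\zeta_{M+1}:=\zeta_M.$$
So $\zeta_l$ is a nonzero multiple of $\cosh(\vartheta(M+\frac12-l))$, where $\cosh\vartheta=1+1/\sigma$. In particular, $\vartheta\le\sqrt{2/\sigma}\le\sqrt2\,g^{-k}$.

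Consider the terms of $(\Phi_1+\Phi_2)(x^*)$ that involve only blocks $l\ge N+2$. As $M\to\infty$, their share of the total tends to $\exp(-2\vartheta(N+1))$. Fix $M$ so large that the share is at least $\exp(-2\vartheta(N+2))$. Then every $x$ that vanishes beyond block $N+1$ satisfies

$$\|x-x^*\|_L\ge\exp(-\vartheta(N+2))\,\|x^*\|_L.\tag{3.8}$$

*The adversary.* Add an orthogonal summand $\mathcal Y'$ with orthonormal basis $y_1,\dots,y_{N+1}$, on which $D_1=D_2=I$. The spectral bounds, (1.3) and (3.8) remain valid. We present the problem to the method through a linear isometry $U$ from $\mathcal Y\oplus\mathcal Y'$ onto $\Re^n$, which is constructed as the queries arrive.

Initially, fix $U$ on the first block. Before query $l$, it is fixed on the first $l$ blocks and on $y_1,\dots,y_{l-1}$. Choose $Uy_l$, orthogonal to the current range, so that the query point lies in the enlarged range. Then extend $U$ isometrically to block $l+1$.

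Each $D_i$ is block diagonal with respect to disjoint pairs of consecutive blocks, and the linear term of $f_1$ involves only block $1$. Hence the answer lies in the image of the first $l+1$ blocks and $y_1,\dots,y_l$. It does not depend on how $U$ is completed. Finally, choose $Uy_{N+1}$ in the same way for the output, and complete $U$ arbitrarily.

The preimage of the output vanishes beyond block $N+1$. By (3.8), $N+2\ge g^k\ln(1/\epsilon)/\sqrt2$. Since $g\ge7$ and $\epsilon\le1/2$, this implies $N\ge\frac14g^k\ln(1/\epsilon)$. The inequalities $g\ge\chi^{1/8}$ and $k\ge\frac13\log_2(2r)$ now give (3.7). □

For $\Lambda=1$ and $\chi\ge7^8$ we have $\chi\le K\le\chi^2$. Theorems 3.1 and 3.2 therefore establish (1.4), with absolute constants in the exponent, throughout the range $7^8\le\chi\le\kappa$, $0<\epsilon\le1/2$.

## 4 Application to heat conduction problems

We return to the problems for which the method of [5] was designed. Let $\Omega\subset\{1,\dots,M\}^m$, where $M\ge3$. Functions on $\Omega$ are extended by zero to $\mathbb Z^m$, and $\partial_ix(p)=x(p+\mathbf e_i)-x(p)$. Consider

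$$f_i(x)=\sum_p\varphi_{i,p}(\partial_ix(p))-h_i^Tx,\qquad i=1,\dots,m.\tag{4.1}$$

The sum runs over the edges in direction $i$ that meet $\Omega$, and the $h_i$ are source terms. Each $\varphi_{i,p}$ is a twice differentiable function with $1\le\varphi_{i,p}''\le\Lambda$. No relation between different edges is required. The resolvent of $\nabla f_i$ separates into problems on the grid lines in direction $i$, which are tridiagonal systems in the linear case.

Distances in $\mathbb Z^m$ are taken in the maximum norm. We call the complement of $\Omega$ *$\delta$-thick* if every lattice cube centered at a point outside $\Omega$ has the following property: in some coordinate direction, at least a fraction $\delta$ of the lines of the cube contain a point outside $\Omega$. There are three basic examples.

- If $\Omega$ consists of the lattice points of a convex set, then $\delta=1/2$. Indeed, for $p\notin\Omega$, at least one of any two points $p\pm y$ lies outside $\Omega$.
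- If $m=2$ and every outside point is joined to infinity by a lattice path of outside points, then $\delta=1/2$. Before leaving a square centered at its starting point, such a path meets more than half of the rows or more than half of the columns.
- If $\Omega$ is a grid on a fixed bounded Lipschitz domain, the exterior cone condition gives a $\delta>0$ independent of the mesh.

**Theorem 4.1** *If the complement of $\Omega$ is $\delta$-thick, then the forms $\|x\|_{D_i}^2=\|\partial_ix\|^2$ satisfy (1.3) with $\chi=C_m/\delta$, where $C_m$ depends only on $m$. Consequently, after a common rescaling of the functions (4.1), the scheme (3.1) achieves (3.2) for $0<\epsilon\le1/2$ within $(\ln M)^{C}\log_2(1/\epsilon)$ Douglas–Rachford steps. The exponent $C$ depends only on $m$, $\delta$ and $\Lambda$.*

*Proof* We write $\lesssim$ for inequalities up to a factor that depends only on $m$, and $\|\cdot\|_Z$ for the Euclidean norm over a set $Z$. Let $x,v_1,\dots,v_m$ be supported in $\Omega$, and put
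$$R^2=\sum_i\big(\|\partial_iv_i\|^2+\lambda^{-1}\|x-v_i\|^2\big).$$
By (2.4), it suffices to find $x'$ supported in $\Omega$ such that

$$\sum_i\|\partial_ix'\|+\lambda^{-1/2}\|x-x'\|\lesssim\delta^{-1/2}R.\tag{4.2}$$

For $\lambda\le1$ take $x'=x$, since $\|\partial_ix\|\le\|\partial_iv_i\|+2\|x-v_i\|$. Otherwise let $r=\lfloor\sqrt\lambda\rfloor$. Comparison with $v_i$ shows that a translation by at most $r$ in direction $i$ changes $x$ by at most $5rR$ in norm. Hence the average $\tilde x$ of the translates of $x$ by the vectors of $\{0,\dots,r-1\}^m$ satisfies

$$\|\tilde x-x\|\lesssim rR,\qquad\|\partial_i\tilde x\|\lesssim R.\tag{4.3}$$

The second bound holds because the differences in direction $i$ telescope.

Let $\Sigma$ be the set of points within distance $r$ of the complement of $\Omega$. We claim that

$$\|x\|_\Sigma\lesssim\delta^{-1/2}rR.\tag{4.4}$$

Take a cube $W$ of side $4r+1$ centered outside $\Omega$, and put
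$$\varepsilon_i=\|x-v_i\|_W+(4r+1)\|\partial_iv_i\|_W,\qquad\varepsilon=\sum_i\varepsilon_i.$$
Averaging along the lines of $W$ in direction $i$ is an orthogonal projection. By the one-dimensional Poincaré inequality for $v_i$, it changes $x$ by at most $\varepsilon_i$. The product of these $m$ projections maps $x$ to its mean $\bar x$ over $W$, so $\|x-\bar x\|_W\le\varepsilon$.

Let $i$ be a direction given by thickness, and let $Z$ be the union of the lines of $W$ in this direction that contain an outside point. The function $v_i$ has a zero on each of these lines, so $\|x\|_Z\le\varepsilon_i$. Therefore $\sqrt\delta\,\|\bar x\|_W\le\|\bar x\|_Z\le2\varepsilon$, and $\|x\|_W\le3\delta^{-1/2}\varepsilon$.

Choose a maximal set of outside points with mutual distances greater than $r$. The corresponding cubes cover $\Sigma$, and each point lies in at most $4^m$ of them. Squaring the last inequality and summing over these cubes proves (4.4).

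Now let $\theta(p)=\min\{1,\operatorname{dist}(p,\mathbb Z^m\setminus\Omega)/r\}$ and $x'=\theta\tilde x$. This function is supported in $\Omega$. Both $1-\theta$ and $\partial_i\theta$ vanish outside $\Sigma$, and $|\partial_i\theta|\le1/r$. Thus
$$\|x'-\tilde x\|\le\|\tilde x\|_\Sigma,\qquad\|\partial_ix'\|\le\|\partial_i\tilde x\|+r^{-1}\|\tilde x\|_\Sigma,$$
and (4.2) follows from (4.3) and (4.4).

Finally, each $D_i$ is a direct sum of one-dimensional Dirichlet Laplacians of order at most $M$. Its spectrum therefore lies in $[4(M+1)^{-2},4]$. Multiplying all $f_i$ and $D_i$ by $(M+1)^2/4$ preserves (1.3) and gives (1.2) with $\kappa=(M+1)^2$. The bound on the number of steps follows from Theorem 3.1. □
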